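\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[margin=2.5cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\RLT}{\mathrm{RLT}}
\newcommand{\CUT}{\mathrm{CUT}}
\newcommand{\SOS}{\mathrm{SOS}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\LP}{LP}

\title{A case of the pooling problem in which relaxation hierarchies converge uniformly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The pooling problem with one pool and a bounded number $m$ of inputs is polynomially solvable. We ask whether general-purpose relaxations detect this. The reformulation-linearization technique (RLT) does not: with two inputs and $n$ outputs, its level $r$ can be off by a factor close to $n/r$. Once the objective cutoff is multiplied with the constraints, however, level $m$ is within a factor $2$ of the optimum, and every $m-1$ further levels at least halve the error bound. Without input capacities level $m$ is exact, while level $m-1$ has an unbounded gap. If cost is tracked as a quality, the sum-of-squares hierarchy needs no cutoff and is within a factor $1+\varepsilon$ at level $O(m\varepsilon^{-1}\log\varepsilon^{-1})$. These guarantees are independent of the data and of the numbers of outputs and qualities. With two pools and four inputs, all three hierarchies have gap $n$ at every level.

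\paragraph{Keywords} Pooling problem $\cdot$ Convex relaxation $\cdot$ Sums of squares $\cdot$ Helly's theorem
\end{abstract}

\section{Introduction, motivation and definition of the relaxations}

In the pooling problem, which goes back to Haverly's work on refinery models \cite{Haverly78}, raw materials (inputs) are mixed in tanks (pools) and then sold as products (outputs) that have to meet quality specifications. All products drawn from a pool receive the same mixture, and this makes the problem nonconvex.

A single pool is already enough for strong NP-hardness \cite{Alfaki13}. If the number of inputs is bounded as well, then the problem is polynomially solvable, as shown by Boland, Kalinowski and Rigterink \cite{Boland17} and by Haugland and Hendrix \cite{Haugland16}. The algorithm in \cite{Boland17} cuts the simplex of mixtures into cells on which the set of reachable outputs is constant, and solves one linear program per cell. General-purpose methods know nothing about these cells. They multiply constraints and linearize the products. In this paper we ask whether the low dimension of the simplex helps them nevertheless: \emph{is there a level of the standard relaxation hierarchies, depending only on the number of inputs, that is accurate on all instances with one pool?} We answer this question for three hierarchies.

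\begin{table}[htb]
\centering
\caption{Notation for instances with one pool}\label{tab:notation}
\medskip
\begin{tabular}{ll@{\qquad}ll}
\multicolumn{2}{l}{Parameters} & \multicolumn{2}{l}{Variables and functions}\\
\midrule
$m,n,q$ & Numbers of inputs, outputs, qualities & $z_i$ & Proportion of input $i$ in the pool\\
$c_i$ & Unit cost of input $i$ & $y_j$ & Flow to output $j$\\
$d_j$ & Unit revenue of output $j$ & $Y$ & Throughput $\sum_j y_j$\\
$C_0,C_i,u_j$ & Capacities of pool, input $i$, output $j$ & $x_i$ & Flow from input $i$\\
$\lambda_{ik}$ & Value of quality $k$ at input $i$ & $F_j$ & Profit from output $j$\\
$\mu_{jk}$ & Bound on quality $k$ at output $j$ & $F$ & Total profit $\sum_jF_j$
\end{tabular}
\end{table}

We use the model of \cite{Boland17}, written as a maximization problem, with the notation in Table~\ref{tab:notation}. In particular, all flow passes through the pool. We assume $m\geqslant2$, merge arc capacities with vertex capacities, and take all capacities to be positive and finite. Let $[N]=\{1,\dots,N\}$ and
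\[
\Delta=\Big\{z\in\reals^m_{\geqslant0}:\sum_iz_i=1\Big\},\qquad g_{jk}(z)=\sum_i(\mu_{jk}-\lambda_{ik})z_i,\qquad \pi_j(z)=d_j-c\cdot z,\qquad F_j=y_j\pi_j(z).
\]
Polynomials in $(z,y)$ are always taken modulo $\sum_iz_i=1$. The PQ-formulation \cite{Tawarmalani02} maximizes $F$ subject to the nonnegativity of the \emph{constraint polynomials}
\begin{equation}\label{eq:gen}
z_i,\qquad z_iy_j,\qquad z_i(u_j-y_j),\qquad z_i(C_0-Y),\qquad C_i-z_iY,\qquad y_jg_{jk}(z),
\end{equation}
where $i\in[m]$, $j\in[n]$ and $k\in[q]$. Its optimal value is $\OPT\geqslant0$.

Let $\cC_r$ be the convex cone generated by the products of at most $r$ constraint polynomials, including the empty product $1$. Summing over $i$ shows that $y_j$, $u_j-y_j$ and $C_0-Y$ lie in $\cC_1$. Let $\cS_r\supseteq\cC_r$ be the convex cone generated by the polynomials $h^2p$, where $p\in\cC_s$, the polynomial $h$ has degree at most $e$ in $z$ and at most $e$ in $y$, and $s+2e\leqslant r$. We have $\cC_r\cC_s\subseteq\cC_{r+s}$ and $\cS_r\cS_s\subseteq\cS_{r+s}$. With $E$ ranging over the linear functionals on polynomials that satisfy $E(1)=1$, we define
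\begin{align*}
\RLT_r&=\sup\{E(F):\ E\geqslant0\text{ on }\cC_r\},\\
\CUT_r&=\sup\{\theta:\ \text{some $E$ is nonnegative on $\cC_r$ and on }(F-\theta)\,\cC_{r-1}\},\\
\SOS_r&=\sup\{E(F):\ E\geqslant0\text{ on }\cS_r\}.
\end{align*}
Evaluation at an optimal solution shows that all three are upper bounds for $\OPT$. The \emph{gap} of a bound is its ratio to $\OPT$.

The first bound is level $r$ of the reformulation-linearization technique \cite{Sherali92}, and $\RLT_1$ is the usual PQ-relaxation. The second arises when the cutoff $F\geqslant\theta$ is allowed as one of the factors. For each $\theta$ this is a linear feasibility problem. The third is the moment or sum-of-squares relaxation \cite{Lasserre01}, in the version with products of constraints (Schm\"udgen type). All three have size $(mnq)^{O(r)}$.

\section{Known results on relaxations}

Table~\ref{tab:overview} compares our results with the known worst-case guarantee, which is due to Dey and Gupte \cite{Dey15}. They proved that the PQ-relaxation and its piecewise linear refinements have gap at most $n$, and that no such refinement has a better guarantee. Stronger relaxations have since been obtained by convexifying substructures \cite{Dey19,Luedtke20}, and a sum-of-squares hierarchy has been tested on pooling instances \cite{Marandi18}. In these papers the improvement of the bound is measured computationally. General convergence rates for hierarchies, surveyed in \cite{Laurent24}, involve constants that depend on the number of variables and on the constraints. We know of no earlier guarantee for these hierarchies on pooling instances that is independent of $n$. Our results concern the strength of the relaxations, and we do not claim a running time better than that of \cite{Boland17}.

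\begin{table}[htb]
\centering\small
\caption{Overview of worst-case gaps}\label{tab:overview}
\medskip
\begin{tabular}{rccllll}
\toprule
\# & Pools & Inputs & Restriction & Bound & Gap & Reference\\
\midrule
1 & any & any & & PQ, piecewise linear & $n$ & \cite{Dey15}\\
\midrule
2 & 1 & $m$ & & $\CUT_{b(m-1)+1}$ & $\leqslant1+1/(2^b-1)$ & Theorem~\ref{thm:cut}\\
3 & 1 & $m$ & & $\CUT_{O(m^2\log(mnq))}$ & $1$ & Theorem~\ref{thm:cut}\\
4 & 1 & $m$ & no input capacities & $\CUT_m$ & $1$ & Theorem~\ref{thm:cut}\\
5 & 1 & $m$ & cost is tracked & $\SOS_{O(m\varepsilon^{-1}\log\varepsilon^{-1})}$ & $\leqslant1+\varepsilon$ & Theorem~\ref{thm:sos}\\
\midrule
6 & 1 & 2 & & $\RLT_r$ & $\geqslant n/r$ & Theorem~\ref{thm:rlt}\\
7 & 1 & $m$ & no input capacities & $\CUT_{m-1}$ & $\geqslant n/(m-1)-1$ & Theorem~\ref{thm:threshold}\\
8 & 2 & 4 & & $\RLT_r$, $\CUT_r$, $\SOS_r$ & $n$ & Theorem~\ref{thm:two}\\
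\bottomrule
\end{tabular}
\end{table}

Several ideas in the proofs come from other areas. Lemma~\ref{lem:helly} is the standard link between Helly's theorem and small bases \cite{Amenta94}, and the extremal choice in Theorem~\ref{thm:cut} follows Wegner's collapsing argument for nerves of convex sets \cite{Wegner75}. Treating the objective as a constraint is a familiar device in lift-and-project methods, and a similar contrast between hierarchies is known for the knapsack problem \cite{Karlin11}. Theorem~\ref{thm:sos} uses the leave-one-out count behind Clarkson's algorithm \cite{Clarkson95,Gaertner01} and stable sample compression \cite{Bousquet20}, together with reweighting of a functional by powers of a polynomial, as in \cite{Barak17}. The instance in Theorem~\ref{thm:two} is inspired by the failure of Helly-type theorems for lines meeting convex sets in $\reals^3$ \cite{Alon02}.

\section{Relaxations with one pool and a bounded number of inputs}

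In this section we write
\begin{itemize}
\item $P_j=\{z\in\Delta: g_{jk}(z)\geqslant0\text{ for all }k\}$ for the set of mixtures accepted by output $j$,
\item $J(z)=\{j:z\in P_j\}$ for the reachable output set of \cite{Boland17}, and
\item $P(R)=\bigcap_{j\in R}P_j$ for $R\subseteq[n]$, where $P(\emptyset)=\Delta$.
\end{itemize}
We call $R$ \emph{compatible} if $P(R)\neq\emptyset$. We need a variant of the linear programs in \cite{Boland17} in which one set $R$ of outputs imposes its specifications, while another set $A$ may receive flow. Let $\val(R,A)$ be the optimal value of the following problem $\LP(R,A)$:
\begin{align*}
\max\quad&\sum_{j\in A}d_jy_j-c\cdot x\\
\text{s.t.}\quad&\sum_ix_i=\sum_{j\in A}y_j\leqslant C_0,\qquad 0\leqslant x_i\leqslant C_i\ \ (i\in[m]),\qquad 0\leqslant y_j\leqslant u_j\ \ (j\in A),\\
&g_{jk}(x)\geqslant0\ \ (j\in R,\ k\in[q]).
\end{align*}
Solutions of $\LP(A,A)$ are feasible flows, so $\val(A,A)\leqslant\OPT$. If $R$ is not compatible, then $\val(R,A)=0$.

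\begin{lemma}\label{lem:cond}
Let $E$ be a linear functional and $p$ a polynomial such that $E(pg)\geqslant0$ for all $g\in\cC_1$, and
\begin{equation}\label{eq:licence}
E\big(p\,g_{jk}(z)\,y_{j'}\big)\geqslant0\qquad\text{for all }j\in R,\ k\in[q],\ j'\in A.
\end{equation}
Then $\sum_{j\in A}E(pF_j)\leqslant\val(R,A)\,E(p)$.
\end{lemma}
\begin{proof}
Put $\bar y_j=E(py_j)$ for $j\in A$, and $\bar x_i=\sum_{j\in A}E(pz_iy_j)$. By hypothesis, $(\bar x,\bar y)$ satisfies the constraints of $\LP(R,A)$ with all capacities multiplied by $E(p)\geqslant0$. Its objective value is $\sum_{j\in A}E(pF_j)$. If $E(p)=0$, then $(\bar x,\bar y)=0$. Otherwise we divide by $E(p)$.
\end{proof}

To use this lemma we need a set $A$ with $\val(R,A)$ close to $\OPT$ that depends on only a few elements of $R$. Without input capacities we can take $A=J(z)$ for the cheapest $z\in P(R)$. In general the cheapest mixture may be available only in a small quantity, so cost has to be traded against throughput. For $z\in\Delta$ and $t>0$ let
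\[
\rho(z)=\max\{1/C_0,\ z_1/C_1,\dots,z_m/C_m\},\qquad f_t(z)=c\cdot z+t\rho(z).
\]
The largest possible throughput of mixture $z$ is $1/\rho(z)$, and $f_t(z)$ is the unit cost when a fixed charge $t$ is spread over this throughput. Let $\prec_t$ be the total order on $\Delta$ that compares the vectors $(f_t(z),z_1,\dots,z_m)$ lexicographically. For compatible $R$, let $z_t(R)$ be the $\prec_t$-smallest point of the compact set $P(R)$.

\begin{lemma}\label{lem:helly}
If $R$ is compatible and $t>0$, then there is a set $B\subseteq R$ with $|B|\leqslant m-1$ such that $z_t(R')=z_t(R)$ whenever $B\subseteq R'\subseteq R$. If $R$ is not compatible, then it has an incompatible subset of size at most $m$.
\end{lemma}
\begin{proof}
Helly's theorem states that a finite family of convex sets in $\reals^{m-1}$ with empty intersection has a subfamily of size at most $m$ with empty intersection. This gives the second claim. For the first, the set $D=\{z\in\Delta:z\prec_tz_t(R)\}$ is convex because $f_t$ is convex, and it is disjoint from $P(R)$. Hence at most $m$ of the sets $D$ and $P_j$ $(j\in R)$ have empty intersection. One of them is $D$, since $R$ is compatible. Let $B$ index the others. For $B\subseteq R'\subseteq R$, the set $P(R')$ contains $z_t(R)$ and misses $D$.
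\end{proof}

We call $B$ a \emph{$t$-basis} of $R$. We say that the pair $(t,z)$ is \emph{high} if demand at price $f_t(z)$ exceeds supply, that is, if
\[
\sum\big\{u_j:\ j\in J(z),\ d_j>f_t(z)\big\}>1/\rho(z).
\]
Otherwise it is \emph{low}.

\begin{lemma}\label{lem:bracket}
\begin{enumerate}
\item[(a)] If $t>\OPT$, then every pair $(t,z)$ is low.
\item[(b)] Let $R$ be compatible, $0<t<t'$, $z=z_t(R)$ and $z'=z_{t'}(R)$. Suppose that $(t,z)$ is high, $(t',z')$ is low, and $A\subseteq J(z)\cap J(z')$. Then $\val(R,A)\leqslant\OPT+t'-t$. If $z=z'$, then $\val(R,A)\leqslant\OPT$.
\item[(c)] Let $R$ be compatible, $t'>0$ and $z'=z_{t'}(R)$. If $(t',z')$ is low and $A\subseteq J(z')$, then $\val(R,A)\leqslant\OPT+t'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\varphi=f_t(z)$ and $W=1/\rho(z)$, so that $c\cdot Wz=\varphi W-t$. Define $\varphi'$ and $W'$ in the same way from $(t',z')$. If $0\leqslant y\leqslant u$ is supported on $J(z)$ and has sum $W$, then $(z,y)$ is feasible for the pooling problem, and its profit is
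\begin{equation}\label{eq:true}
t+\sum_j(d_j-\varphi)y_j\leqslant\OPT.
\end{equation}
If $(t,z)$ is high, there is such a $y$ that uses only outputs with $d_j>\varphi$. This proves (a).

For (b), let $(x,y)$ be feasible for $\LP(R,A)$ with throughput $Y>0$, and set $y_j=0$ outside $A$. We have $x/Y\in P(R)$ and $Y\rho(x/Y)\leqslant1$. The minimality of $z$ and $z'$ therefore gives
\begin{equation}\label{eq:support}
c\cdot x\geqslant\varphi Y-t\qquad\text{and}\qquad c\cdot x\geqslant\varphi'Y-t'.
\end{equation}
We distinguish three cases.

\emph{Case 1: $Y\leqslant W$.} By \eqref{eq:support}, the objective value is at most $t+\sum_j(d_j-\varphi)y_j$. As $(t,z)$ is high, we can raise flows $y_j$ with $j\in J(z)$ and $d_j>\varphi$ until the sum of all flows is $W$. This does not decrease the expression, so \eqref{eq:true} bounds it by $\OPT$.

\emph{Case 2: $Y\geqslant W'$.} The objective value is at most $t'+\sum_j(d_j-\varphi')y_j$. As $(t',z')$ is low, we can lower flows $y_j$ with $d_j\leqslant\varphi'$ until the sum of all flows is $W'$. Again the expression does not decrease, and \eqref{eq:true} for $(t',z')$ bounds it by $\OPT$.

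\emph{Case 3: $W<Y<W'$.} This case does not occur if $z=z'$. Let $\hat x$ be the convex combination of $Wz$ and $W'z'$ whose coordinates sum to $Y$. Since $A\subseteq J(z)\cap J(z')$, the pair $(\hat x,y)$ is feasible for $\LP(A,A)$. From $\varphi\leqslant f_t(z')\leqslant\varphi'$ we get $c\cdot Wz\leqslant\varphi'W-t$, and we also have $c\cdot W'z'\leqslant\varphi'W'-t$. Together with \eqref{eq:support} this yields
\[
c\cdot\hat x\leqslant\varphi'Y-t\leqslant c\cdot x+t'-t.
\]
So the objective value of $(x,y)$ is at most $\OPT+t'-t$.

For (c), use Cases 2 and 3 with $t=0$, $W=0$ and the zero vector in place of $Wz$.
\end{proof}

A \emph{grid} is a sequence $0=t_0<t_1<\dots<t_N$ with $t_N>\OPT$. It has \emph{depth} $b$ if $N\leqslant2^b-1$. Its \emph{error} is the largest difference $t_{a+1}-t_a$, taken over $a=0$ and over those $a\geqslant1$ for which $z_{t_a}(R)\neq z_{t_{a+1}}(R)$ for some compatible $R$. Grids are used only in the analysis.

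Given a grid and a compatible set $R$, we perform the following \emph{bisection}. Start with $a^-=0$ and $a^+=N+1$. While $a^+-a^->1$, let $a=\lfloor(a^-+a^+)/2\rfloor$ and \emph{query} $t=t_a$: if $(t,z_t(R))$ is high, set $a^-=a$, and otherwise set $a^+=a$. A grid of depth $b$ needs at most $b$ queries. We define
\[
\cA(R)=\bigcap_{t\text{ queried}}J(z_t(R))\supseteq R,
\]
and we put $\cA(R)=[n]$ if $R$ is not compatible.

\begin{lemma}\label{lem:grid}
\begin{enumerate}
\item[(a)] For a grid with error $\delta$, we have $\val(R,\cA(R))\leqslant\OPT+\delta$ for all $R\subseteq[n]$.
\item[(b)] For $b\geqslant1$ and $\omega>\OPT$, there is a grid of depth $b$ with error at most $\omega/(2^b-1)$.
\item[(c)] If $b\geqslant2m\log_2(nq+2m+1)$, there are grids of depth $b$ with arbitrarily small error.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a) we may assume that $R$ is compatible. By Lemma~\ref{lem:bracket}(a), the bisection ends with $a^-<N$. Hence $t_{a^+}$ has been queried and found low, and either $a^-=0$ or $t_{a^-}$ has been queried and found high. The claim follows from Lemma~\ref{lem:bracket}(b) and (c). For (b), take equally spaced points ending at $\omega$.

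For (c), put $z=z_t(R)$ and consider the polyhedron $\{(z',s):z'\in P(R),\ s\geqslant\rho(z')\}$. The point $(z,\rho(z))$ is the unique lexicographic minimizer of the linear functions $(c\cdot z'+ts,z_1',\dots,z_m')$ on it, and hence a vertex. All these polyhedra lie in one $m$-dimensional affine space and are defined by inequalities from one list of length $nq+2m+1$. So all points $z_t(R)$ belong to a set $V\subseteq\Delta$ of size at most $M=(nq+2m+1)^m$.

Call $\tau>0$ critical if two distinct affine functions $t\mapsto f_t(z)$ with $z\in V$ agree at $\tau$. There are at most $\binom M2$ critical values. On an interval in $(0,\infty)$ without critical values, the restriction of $\prec_t$ to $V$ is constant, and so is every $z_t(R)$. Choose a noncritical $\omega>\OPT$ and a small $\eta>0$. As positive grid points take $\eta$, $\omega$, and $\tau\pm\eta$ for all critical $\tau<\omega$. These are at most $M(M-1)+2\leqslant2^b-1$ points, and the error is at most $2\eta$.
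\end{proof}

We call an instance \emph{simple} if the input capacities are redundant ($C_i\geqslant C_0$ for all $i$) or if all inputs have the same cost. In both cases the order $\prec_t$ does not depend on $t$.

\begin{theorem}\label{thm:cut}
Consider an instance with one pool and $m$ inputs. For all integers $b\geqslant1$ and $r\geqslant b(m-1)+1$,
\[
\CUT_r\leqslant\Big(1+\frac1{2^b-1}\Big)\OPT,
\]
and $\CUT_r=\OPT$ if in addition $b\geqslant2m\log_2(nq+2m+1)$. If the instance is simple, then $\CUT_m=\OPT$.
\end{theorem}
\begin{proof}
Let $E$ and $\theta$ be as in the definition of $\CUT_r$, and fix a grid of depth $b$ with error $\delta$. By Lemma~\ref{lem:grid}(b) and (c), the first two claims follow if we show that $\theta\leqslant\OPT+\delta$.

Write $y^R=\prod_{j\in R}y_j$, and call $R\subseteq[n]$ \emph{alive} if $|R|\leqslant r$ and $E(y^R)>0$. The empty set is alive. Subsets of an alive set $R$ are alive, because $E(y^{R\setminus\{j\}}(u_j-y_j))\geqslant0$ for $j\in R$. An alive set $R$ is also compatible. Indeed, $y^Rz_i$ and $y^Rg_{jk}(z)$ lie in $\cC_r$ for $i\in[m]$, $j\in R$ and $k\in[q]$, so $E(y^Rz)/E(y^R)\in P(R)$.

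Call an alive set $R$ \emph{$t$-closed} if $j\in J(z_t(R))$ whenever $R\cup\{j\}$ is alive. We need two facts.

\emph{(i) If $R$ is $t$-closed and $R'\supseteq R$ is alive, then $z_t(R')=z_t(R)$ and $R'$ is $t$-closed.} For $j\in R'$ the set $R\cup\{j\}$ is alive, so $z_t(R)\in P(R')\subseteq P(R)$, which gives the equality. If $R'\cup\{j\}$ is alive, then so is $R\cup\{j\}$, which gives closedness.

\emph{(ii) Every alive set $R$ can be made $t$-closed by adding at most $m-1$ elements.} Among the sets $B$ with $|B|\leqslant m-1$ for which $R\cup B$ is alive, choose one for which $z_t(R\cup B)$ is $\prec_t$-largest. Suppose that $S=R\cup B\cup\{j\}$ is alive, and let $B'$ be a $t$-basis of $S$. Then $R\cup B'$ is alive, and
\[
z_t(R\cup B)\preceq_tz_t(S)=z_t(R\cup B')\preceq_tz_t(R\cup B).
\]
Therefore $z_t(R\cup B)=z_t(S)\in P_j$.

Now start with $R=\emptyset$ and run the bisection, but before each query $t$ use (ii) to make $R$ $t$-closed. The final set $R$ is alive, and $|R|\leqslant b(m-1)\leqslant r-1$. By (i), the run coincides with the bisection for this final set, which is $t$-closed for every queried $t$. Consequently, for $j\notin\cA(R)$ the set $R\cup\{j\}$ is not alive, and $E(y^Ry_j)=0$. The numbers $E(y^Rz_iy_j)$ are then nonnegative with sum zero, so $E(y^RF_j)=0$.

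Lemma~\ref{lem:cond} applies to $p=y^R$, because $y^{R\setminus\{j\}}\cdot y_jg_{jk}(z)\cdot y_{j'}\in\cC_r$ for $j\in R$. Using the cutoff and Lemma~\ref{lem:grid}(a), we obtain
\[
\theta E(y^R)\leqslant E(y^RF)=\sum_{j\in\cA(R)}E(y^RF_j)\leqslant(\OPT+\delta)E(y^R),
\]
and we divide by $E(y^R)>0$.

In a simple instance, a set that is $t$-closed for one $t$ is $t$-closed for all $t$. Thus (ii) is needed only once, and for $r=m$ we may use arbitrarily fine grids.
\end{proof}

\begin{remark}
The same method covers a bounded number of qualities: $\CUT_{q+1}=\OPT$. If no singleton is alive, then $\theta\leqslant E(F)=0$. Otherwise, for $k=1,\dots,q$ add to $R$ an output $j$ that minimizes $\mu_{jk}$ subject to $R\cup\{j\}$ being alive. For the final $R$, let $A$ consist of all $j$ for which $R\cup\{j\}$ is alive. The specifications of $R$ imply those of $A$, so $\val(R,A)\leqslant\OPT$, and we conclude as above.
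\end{remark}

Without the cutoff, conditioning on one extremal set $R$ may destroy the objective value. We therefore average over all tuples of outputs, weighted by their profits. Number the outputs so that $d_1\leqslant\dots\leqslant d_n$. For a tuple $T$ of outputs, let $T_{-a}$ be the tuple obtained by deleting position $a$. Let $T^\circ$ be the set of entries that remain after deleting one occurrence of the smallest entry of $T$. Given a grid, position $a$ of $T=(j_1,\dots,j_s)$ is \emph{bad} if $j_a\notin\cA((T_{-a})^\circ)$.

\begin{lemma}\label{lem:bad}
For a grid of depth $b$, a tuple of length $s\geqslant2$ has at most $bm+1$ bad positions. In a simple instance it has at most $m+1$, for any grid.
\end{lemma}
\begin{proof}
Let $a_0$ be a position of the smallest entry, and put $U=T^\circ=\{j_a:a\neq a_0\}$. For $a\neq a_0$ we have $(T_{-a})^\circ=U_a$, where $U_a=\{j_{a'}:a'\neq a_0,a\}$.

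If $U$ is compatible, let $B$ be the union of $t$-bases of $U$, one for each $t$ queried in the bisection for $U$. In a simple instance a single basis serves for all $t$. If $U$ is not compatible, let $B\subseteq U$ be incompatible with $|B|\leqslant m$. In either case $|B|\leqslant bm$, and $|B|\leqslant m$ in a simple instance.

Mark $a_0$, and for each element of $B$ mark one position other than $a_0$ at which it occurs. If $a$ is unmarked, then $B\subseteq U_a\subseteq U$. In the compatible case, the bisections for $U_a$ and $U$ make the same queries and find the same points, so $j_a\in U\subseteq\cA(U)=\cA(U_a)$. In the other case $\cA(U_a)=[n]$. So only marked positions can be bad.
\end{proof}

We say that \emph{cost is tracked} if some quality $k$ has $\lambda_{ik}=c_i$ and $\mu_{jk}=d_j$ for all $i$ and $j$. Then every $F_j$ is a constraint polynomial. Such a quality can be added to any instance with one pool without changing $\OPT$, because setting $y_j=0$ whenever $\pi_j(z)<0$ preserves feasibility and does not decrease the profit.

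\begin{theorem}\label{thm:sos}
Consider an instance with one pool and $m$ inputs in which cost is tracked. For all integers $b\geqslant1$ and $r>bm+3$,
\[
\SOS_r\leqslant\Big(1+\frac1{2^b-1}\Big)\frac{r-2}{r-bm-3}\,\OPT.
\]
In particular, for $0<\varepsilon\leqslant1/2$ the gap is at most $1+\varepsilon$ at level $O(m\varepsilon^{-1}\log\varepsilon^{-1})$. If the instance is simple, then $\SOS_r\leqslant\frac{r-2}{r-m-3}\OPT$ for all $r>m+3$.
\end{theorem}
\begin{proof}
Let $E$ be nonnegative on $\cS_r$ with $E(1)=1$, and put $s=r-2$. Fix a grid with error $\delta>0$, of depth $b$ in the general case and of arbitrary depth in the simple case. Let $\kappa<s$ be the corresponding bound from Lemma~\ref{lem:bad}. For a tuple $T$, let $F^T$ be the product of the $F_j$ over its entries.

We first show that every $Q\in[n]^{s-1}$ satisfies
\begin{equation}\label{eq:local}
\sum_{j\in\cA(Q^\circ)}E(F^QF_j)\leqslant(\OPT+\delta)E(F^Q).
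\end{equation}
Since $F^Q\in\cC_{s-1}$, this follows from Lemmas~\ref{lem:cond} and~\ref{lem:grid}(a) once we have checked \eqref{eq:licence} for $p=F^Q$ and $R=Q^\circ$. Let $j\in Q^\circ$, and let $j_0$ be the smallest entry of $Q$. Then $j$ and $j_0$ occur at two different positions of $Q$, and $d_j\geqslant d_{j_0}$. From $\pi_j=(d_j-d_{j_0})+\pi_{j_0}$ we get
\[
F_jF_{j_0}\,g_{jk}(z)=y_jg_{jk}(z)\cdot\big((d_j-d_{j_0})F_{j_0}+y_{j_0}\pi_{j_0}^2\big)\in\cS_4.
\]
Multiplying by $y_{j'}$ and the other $s-3$ factors of $F^Q$ gives an element of $\cS_{s+2}=\cS_r$. This proves \eqref{eq:local}.

Next we sum \eqref{eq:local} over $Q$. The right-hand sides add up to $(\OPT+\delta)E(F^{s-1})$. The left-hand sides add up to the sum of $E(F^T)$ over all $T\in[n]^s$ whose last position is not bad. The numbers $E(F^T)$ are nonnegative and invariant under permutations of positions, and their total is $E(F^s)$. Averaging over the $s$ positions and using Lemma~\ref{lem:bad}, we find that this sum is at least $(1-\kappa/s)E(F^s)$. Hence
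\[
E\big(F^{s-1}(\gamma-F)\big)\geqslant0,\qquad\text{where }\gamma=\frac{s}{s-\kappa}(\OPT+\delta)>0.
\]
Finally, we use the identity
\[
\gamma-F=(F/\gamma)^{s-1}(\gamma-F)+\frac1\gamma\sum_{e=0}^{s-2}(F/\gamma)^e(\gamma-F)^2.
\]
The terms of the last sum lie in $\cS_s$, because $F\in\cC_1$. Thus $E(F)\leqslant\gamma$. The general bound follows from Lemma~\ref{lem:grid}(b) with $\omega\to\OPT$, and the bound for simple instances follows with $\delta\to0$. For gap $1+\varepsilon$, take $b=\lceil\log_2(4/\varepsilon)\rceil$ and $r\geqslant2+3(bm+1)/\varepsilon$.
\end{proof}

\section{Instances with a large gap}

We now show that Theorem~\ref{thm:cut} needs the cutoff, the level $m$ and the restriction to one pool. In all instances of this section,
\begin{itemize}
\item the inputs cost nothing,
\item every output has unit revenue and unit capacity, and
\item the inputs and pools have capacity $n$.
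\end{itemize}
Thus $F$ is the total flow, and tracking cost adds only redundant constraints. With one pool these instances are simple. Moreover, the identities $z_i(n-Y)=\sum_jz_i(1-y_j)$ and $n-z_iY=z_i(n-Y)+n\sum_{i'\neq i}z_{i'}$ allow us to omit the pool and input capacities from \eqref{eq:gen}.

Any linear inequality on the composition of a single output can be imposed through a new quality $k$ whose bound at all other outputs is $\max_i\lambda_{ik}$. The constraint polynomials that this creates for the other outputs are nonnegative combinations of the $z_iy_j$, so we omit them too.

\begin{theorem}\label{thm:rlt}
For all $n,r\geqslant1$ and $0<\alpha<1/r$, there is an instance with one pool, two inputs, two qualities and $n$ outputs such that $\OPT=1$ and $\RLT_r\geqslant\alpha n$.
\end{theorem}
\begin{proof}
As in \cite{Dey15}, we let the outputs ask for slightly different mixtures. Let $z^1,\dots,z^n\in\Delta$ be distinct points close to $z^0=(1/2,1/2)$. The specifications $z_1\leqslant z_1^j$ and $z_2\leqslant z_2^j$ give $P_j=\{z^j\}$, so $\OPT=1$. With $e_j$ the $j$-th unit vector, define
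\[
E(p)=p(z^0,0)+\alpha\sum_{j=1}^n\big(p(z^j,e_j)-p(z^j,0)\big).
\]
Then $E(1)=1$ and $E(F)=\alpha n$. Let $p$ be a product of at most $r$ constraint polynomials. If it has a factor $z_iy_j$ or $y_jg_{jk}(z)$, then it vanishes at $y=0$, and $E(p)\geqslant0$ because all points $(z^j,e_j)$ are feasible. Otherwise $p$ is the product of a monomial $h(z)$ of degree at most $r$ and of factors $1-y_j$, whose indices form a set $S$ with $|S|\leqslant r$. In that case $E(p)=h(z^0)-\alpha\sum_{j\in S}h(z^j)$. Since $\alpha r<1$, this is positive for all such $h$ and $S$ when the $z^j$ are close enough to $z^0$.
\end{proof}

\begin{theorem}\label{thm:threshold}
For all $n\geqslant m\geqslant2$, there is a simple instance with one pool, $m$ inputs and $n$ outputs such that $\OPT=m-1$ and $\CUT_{m-1}\geqslant n-m+1$.
\end{theorem}
\begin{proof}
For a small $\delta>0$, introduce affine coordinates $w\in\reals^{m-1}$ by $z_i=1/m+\delta w_i$ for $i<m$. Associate with $w$ the monic polynomial $H_w(X)=X^{m-1}+\sum_{i<m}w_iX^{i-1}$. Output $j$ requires $H_w(j)=0$, which contributes the constraint polynomials $\pm y_jH_w(j)$. For $S\subseteq[n]$ with $|S|\leqslant m-1$, let $z^S$ be the point whose polynomial is $X^{m-1-|S|}\prod_{j\in S}(X-j)$. For small $\delta$ all these points lie in $\Delta$. As $H_w$ has at most $m-1$ roots, $\OPT=m-1$.

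Put $\theta=n-m+1$, and choose $\beta\in(0,1)$ with $\beta(n-m+2)>\theta$. For a monomial $v(y)$ whose variables are indexed by $S$, and a polynomial $h(z)$, define
\[
E\big(h(z)v(y)\big)=\beta^{|S|}h(z^S)\qquad\text{if }|S|\leqslant m-1,
\]
and let the value be $0$ otherwise. We have to check $E(p)\geqslant0$ for products $p$ of at most $m-1$ constraint polynomials, and $E((F-\theta)p)\geqslant0$ for products of at most $m-2$. All these polynomials have degree at most $m-1$ in $y$.

The functional $E$ vanishes on all multiples of $y_jH_w(j)$ and of $y_j(1-y_j)$. So we may assume that $p$ is a product of factors $z_i$, $z_iy_j$ and $z_i(1-y_j)$ in which no index $j$ occurs in both forms. There are finitely many such products, and they do not depend on $\delta$. As $\delta\to0$, the values to be checked converge to the expectations obtained when $z=(1/m,\dots,1/m)$ and the $y_j$ are independent $0/1$ variables with mean $\beta$.

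Under this distribution, $p$ is a positive multiple of the indicator of an event of positive probability, so its expectation is positive. If $p$ has at most $m-2$ factors, the event fixes at most $m-2$ variables. The conditional expectation of $F$ is then at least $\beta(n-m+2)>\theta$. All limits are therefore positive, and $E$ is feasible for small $\delta$.
\end{proof}

Our last instance has two pools. The first mixes inputs $1$ and $2$ in proportions $(\xi_1,1-\xi_1)$, and the second mixes inputs $3$ and $4$ in proportions $(\xi_2,1-\xi_2)$. Output $j$ receives flows $y_{1j}$ and $y_{2j}$ from them. The hierarchies are defined as before, with $\xi$ in place of $z$. As constraint polynomials we take the quality constraints
\[
y_{1j}\,g_{jk}(\xi_1,1-\xi_1,0,0)+y_{2j}\,g_{jk}(0,0,\xi_2,1-\xi_2),
\]
together with any polynomials of degree at most one in each of $\xi$ and $y$ that are nonnegative on all flows satisfying the capacities. This includes the constraints of the PQ-formulation.

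\begin{theorem}\label{thm:two}
For all $n,r\geqslant1$, there is an instance with two pools, four inputs, $n$ outputs and $O(nr^3)$ qualities such that $\OPT=1$, while $\RLT_r$, $\CUT_r$ and $\SOS_r$ are all at least $n$.
\end{theorem}
\begin{proof}
Let $M=4r(2r+1)^2$, $\eta=M^{-2}$ and $\delta_j=(\eta/8)^j$. An output that takes a share $\alpha$ of its flow from the first pool has composition
\[
v=\big(\alpha\xi_1,\ \alpha(1-\xi_1),\ (1-\alpha)\xi_2,\ (1-\alpha)(1-\xi_2)\big).
\]
The quantities $\alpha=v_1+v_2$, $\sigma=v_1+v_3$ and $\tau=v_1-v_3$ are linear in $v$, and they satisfy
\begin{equation}\label{eq:ruled}
\tau=(2\alpha-1)\sigma+2\alpha(1-\alpha)(\xi_1-\xi_2).
\end{equation}
We give output $j$ the linear specifications
\begin{equation}\label{eq:spec}
\alpha=\frac12+\delta_j\sigma,\qquad 2a\sigma-a^2+\eta\leqslant\frac{\tau}{2\delta_j}\leqslant1\quad\text{for all }a\in\Big\{0,\frac1M,\dots,1\Big\}.
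\end{equation}
The composition $(\frac14+\delta_j,\frac14-\frac{\delta_j}2,\frac14-\delta_j,\frac14+\frac{\delta_j}2)$ satisfies them, so $\OPT\geqslant1$.

Suppose that output $j$ receives flow in a feasible solution. Some $a$ has $(\sigma-a)^2\leqslant\eta/4$, so $\tau/(2\delta_j)-\sigma^2\in[3\eta/4,1]$. By \eqref{eq:ruled}, this difference equals $\alpha(1-\alpha)(\xi_1-\xi_2)/\delta_j$. Since $1/2\leqslant\alpha\leqslant5/8$, we have $1/5\leqslant\alpha(1-\alpha)\leqslant1/4$, and hence
\[
\xi_1-\xi_2\in[3\eta\delta_j,\ 5\delta_j].
\]
These intervals are pairwise disjoint, because $5\delta_{j+1}<3\eta\delta_j$. So only one output can receive flow, and $\OPT=1$.

For $s\in[0,1]$ consider the flow
\[
\xi_1=\xi_2=s,\qquad y_{1j}=\tfrac12+\delta_js,\qquad y_{2j}=\tfrac12-\delta_js\qquad(j\in[n]),
\]
and let $E$ be integration over $s$. This flow satisfies the capacities and has $F=n$ for every $s$. Thus $E(F)=n$, and $E$ vanishes on all multiples of $F-n$. It remains to show that $E$ is nonnegative on $\cS_r$.

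At output $j$ we have $\sigma=s$ and $\tau=2\delta_js^2$. The only constraints that can fail are the lower bounds in \eqref{eq:spec}. Their slack is $(s-a)^2-\eta$, which is negative only on an interval of length $2/M$. Consequently, a generator of $\cS_r$ becomes a polynomial $\psi(s)$ of degree at most $2r$ that is negative on a subset of $[0,1]$ of measure at most $2r/M$.

The orthonormal Legendre polynomial of degree $e$ on $[0,1]$ is bounded there by $\sqrt{2e+1}$ in absolute value. Expanding $\psi$ in this basis and applying the Cauchy--Schwarz inequality gives
\[
\|\psi\|_\infty^2\leqslant(2r+1)^2\|\psi\|_2^2\leqslant(2r+1)^2\|\psi\|_\infty\|\psi\|_1.
\]
It follows that
\[
\int_0^1\psi(s)\,ds\geqslant\|\psi\|_1-\frac{4r}M\|\psi\|_\infty\geqslant\Big(1-\frac{4r(2r+1)^2}M\Big)\|\psi\|_1=0.\qedhere
\]
\end{proof}

\section{Remaining open problems}

The following questions about instances with one pool are not settled by our results.
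\begin{enumerate}
\item Is $\CUT_r$ exact at a level depending only on $m$ when both input costs and input capacities are present? Theorem~\ref{thm:cut} gives a level that is logarithmic in $nq$.
\item For fixed $m$, the relative error of $\SOS_r$ is $O(r^{-1}\log r)$. What is its true order?
\item Does Theorem~\ref{thm:sos} remain true if cost is not tracked, or if squares are multiplied only by single constraints (Putinar type)?
\item Is the gap still bounded at a level depending only on $m$ if direct arcs from inputs to outputs are allowed?
\end{enumerate}

\end{document}
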